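\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dK}{d_{\mathrm{Kol}}}

\begin{document}

\title[Concentration of Gaussian min-max statistics]{The min-max of $n$ dependent standard Gaussian rows can have density $\exp(c\sqrt{\log n})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coupling inequalities for min-max statistics depend only logarithmically on the size of the matrix. We show that they have no such counterpart in Kolmogorov distance, even when the entries within each row are independent. We construct a Gaussian matrix with $n$ dependent rows, each a standard Gaussian vector, whose min-max has density as large as $\exp(c\sqrt{\log n})$. Among such matrices with at most $n$ columns, this is optimal up to the constant in the exponent. For sums of $N$ i.i.d.\ centered matrices whose rows have identity covariance, the construction makes the central limit theorem for the min-max fail in Kolmogorov distance with $\log n=O(\log^2N\log\log N)$. That limit theorem holds for $\log n\le c\log^2N$, provided the number of columns and the third moment of the largest absolute entry are polylogarithmic in $N$, as they are in the example.
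\end{abstract}

\maketitle

\section{Main Result and Introduction}

Let $X$ be a centered, jointly Gaussian $n\times m$ matrix, and write
$$M(X)=\min_{1\le i\le n}\max_{1\le j\le m}X_{i,j}.$$
We say that $X$ has \emph{standard rows} if every row has law $N(0,I_m)$. Different rows may be dependent in any way. We ask how concentrated $M(X)$ can be, and what this implies for the comparison of distribution functions of min-max statistics.

The comparison of Gaussian min-max statistics goes back to Gordon \cite{Gor}. Chatterjee \cite{Cha} found an error bound for the Sudakov--Fernique inequality, and Peccati and Turchi \cite{PT} found one for Gordon's inequality. Belloni, Bugni and Chernozhukov \cite{BBC} constructed min-max couplings for sums of independent matrices. Chen, Chen and Wei \cite{CCW} gave a coupling inequality for two centered matrices $X,X'$ with finite third moments, in terms of quantities that include
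$$B_2=\EE\big[\max_{i,j}|X_{i,j}|^3\big],\qquad
B_3=\max_{i_1,j_1,i_2,j_2}\big|\EE[X_{i_1,j_1}X_{i_2,j_2}-X'_{i_1,j_1}X'_{i_2,j_2}]\big|.$$
For Gaussian matrices, their result couples the laws of $M(X)$ and $M(X')$ at a distance of order $\sqrt{B_3\log(nm)}$.

For inference one wants the two distribution functions to be close. A coupling gives this if one of the statistics has a suitably bounded density. For a maximum of $m$ Gaussian variables with unit variances, the density is at most $C\sqrt{\log(2m)}$ \cite{Naz,CCK}, so the dependence on the dimension stays logarithmic. For the min-max, the available estimate is linear in the number of rows.

\begin{theorem}[{see \cite[Lemma 9]{BBC} and \cite[Section 3]{PT}}]\label{known}
If $X$ is a centered Gaussian $n\times m$ matrix with unit variances, then the density of $M(X)$ is at most $Cn\sqrt{\log(2m)}$.
\end{theorem}

Accordingly, the Kolmogorov bounds of \cite{PT} carry a factor $n^{2/3}$, and polylogarithmic anti-concentration appears as a hypothesis in \cite[Examples 1 and 2]{BBC}. Degenerate rows make the factor $n$ necessary: if the $g_i$ are independent standard Gaussians, the rows $(g_i,-g_i)$ give $M(X)=\min_i|g_i|$. At the other extreme, when all $nm$ entries are independent, the explicit formula for the density is bounded by a power of $\log(2nm)$. One might therefore expect a polylogarithmic bound whenever the rows are nondegenerate. Our main result shows that this is false even for standard rows.

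\begin{theorem}\label{main}
For all integers $1\le K\le J$ there are $m\le CKJ$, $n\le\exp(CKJ^2)$ and orthogonal $m\times m$ matrices $U_1,\dots,U_n$ with the following property. If $g\sim N(0,I_m)$ and $X_{i,j}=(U_ig)_j$, then $X$ has standard rows and
$$\PP\big(|M(X)|\le 2^{-J}\big)\ge(1-e^{-K})^J .$$
\end{theorem}

The resulting lower bound on the density is of the correct order in the exponent.

\begin{theorem}\label{density}
Let $p_X$ denote the density of $M(X)$.
\begin{enumerate}
\item[(i)] For every sufficiently large $n$ there is an $n\times m$ matrix $X$ with standard rows and $m\le C\sqrt{\log n}$ such that $\|p_X\|_\infty\ge e^{c\sqrt{\log n}}$.
\item[(ii)] Every $n\times m$ matrix $X$ with standard rows satisfies
$$\|p_X\|_\infty\le C\sqrt{\log(2nm)}\;e^{3\sqrt{\log n}}.$$
\end{enumerate}
\end{theorem}

The next two theorems describe how far the coupling inequalities can be strengthened to bounds on the Kolmogorov distance $\dK$.

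\begin{theorem}\label{comparison}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0<\Delta\le c$ and $1/\log(1/\Delta)\le\eta\le1$. There are $n\times m$ matrices $X,X'$ with standard rows such that
$$B_3\le\Delta,\qquad \log(nm)\le C\log(2/\eta)\log^2(1/\Delta),$$
and $\dK(M(X),M(X'))\ge\Delta^\eta/4$.
\item[(ii)] If $X$ has standard rows and $X'$ is any centered Gaussian $n\times m$ matrix, then
$$\dK(M(X),M(X'))\le Ce^{2\sqrt{\log n}}\big(B_3\log^2(2nm)\big)^{1/3}.$$
\end{enumerate}
\end{theorem}

\begin{theorem}\label{clt}
Consider i.i.d.\ centered $n\times m$ matrices $\xi^{(1)},\dots,\xi^{(N)}$, each row of which has identity covariance. Put $S_N=N^{-1/2}\sum_k\xi^{(k)}$ and $B_2=\EE[\max_{i,j}|\xi^{(1)}_{i,j}|^3]$. Let $X$ be a centered Gaussian matrix with the covariance of $S_N$.
\begin{enumerate}
\item[(i)] For every sufficiently large $N$ there are such matrices with
$$m\le C\log N\log\log N,\qquad \log n\le C\log^2N\log\log N,\qquad B_2\le m^{3/2},$$
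and $\dK(M(S_N),M(X))\ge1-C/\log N$. One can take $\xi^{(k)}_{i,j}=(U_i\varepsilon^{(k)})_j$, where the $U_i$ are orthogonal and $\varepsilon^{(k)}$ is uniform on $\{-1,1\}^m$.
\item[(ii)] Whenever $B_2<\infty$,
$$\dK(M(S_N),M(X))\le Ce^{\frac94\sqrt{\log n}}\big(B_2\log^5(2nm)\big)^{1/4}N^{-1/8}.$$
\end{enumerate}
\end{theorem}

\begin{remark}
Fix $a,b>0$. Theorem \ref{comparison}(i) with a fixed $\eta<a$ rules out every bound of the form $e^{o(\sqrt{\log n})}B_3^a\log^b(2nm)$ for matrices with standard rows. With $\eta=1/\log(1/\Delta)$, the Kolmogorov distance is at least $1/(4e)$, although the coupling distance $\sqrt{B_3\log(nm)}$ is at most $\Delta^{1/2-o(1)}$.

If $m$ and $B_2$ are polylogarithmic in $N$, the bound in Theorem \ref{clt}(ii) tends to zero for $\log n\le10^{-3}\log^2N$. In this class the critical value of $\log n$ is therefore $\log^2N$, up to a factor of order $\log\log N$. By contrast, for maxima of uniformly bounded summands with unit variances, Gaussian approximation holds under any covariance when $\log m=o(N^{1/3})$ \cite{CCKK}.
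\end{remark}

\begin{remark}
In Theorem \ref{main}, the event $\{M(X)\le t\}$ is a union of congruent orthants in $\RR^m$, and $p_X(t)$ is its Gaussian surface area for almost every $t$. A planar precedent is due to Kiss and Vidny\'anszky \cite{KV}. Answering a question of Keleti, they showed that a union of rotated unit squares can have a larger perimeter-to-area ratio than one square. Our construction is in the spirit of Nikodym sets (see, e.g., \cite{CCHK}): we attach an orthant to each typical point so that all the orthants nearly avoid all typical points.
\end{remark}

\subsection{Notation}
The letters $c,C$ stand for positive absolute constants, which may differ between occurrences. We write $\dK(V,W)=\sup_t|\PP(V\le t)-\PP(W\le t)|$ and $L=\log(2nm)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. For a density, $\|\cdot\|_\infty$ is the essential supremum. Inequalities between vectors are coordinatewise. We identify $\mathbb C^D$ with $\RR^{2D}$, so a standard Gaussian vector in $\mathbb C^D$ has independent $N(0,1)$ real and imaginary parts. Arguments lie in $\mathbb T=\RR/2\pi\mathbb Z$, and $\arg0=0$.

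\section{proof of the main result}

We begin with the two lemmas needed for the upper bounds. We then construct the orthogonal matrices and prove their key property, Theorem \ref{key}. The four theorems are deduced at the end of the section.

The first lemma counts level crossings along the rotation from $X$ to an independent copy. This is a standard device, used by Kane \cite{Kan} for polynomial threshold functions. We also use the fact that a row rarely has many entries very close to its maximum; see \cite{She} for general estimates of this kind.

\begin{lemma}\label{upper}
Let $X$ have standard rows, let $R\ge1$, and let $I=(t,t+\epsilon]\subset[-R,R]$. Then $\PP(M(X)\in I)\le CRe^{3\sqrt{\log n}}\epsilon$.
\end{lemma}

\begin{proof}
Put $k=1+\sqrt{\log n}$ and $\tau=c_0e^{-2k}/R$, where $c_0\le1/2$ is a small absolute constant. For $u\ge0$ let $\psi(u)=-\log\Phi(u-1)$. Then $0<\psi<2$ and $\int_0^\infty e^u\psi(u)\,du<\infty$. Define
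$$Z_i=\max_jX_{i,j},\qquad H_i=\sum_{j=1}^m\psi\Big(\frac{Z_i-X_{i,j}}{\tau}\Big).$$
For $|z|\le R$ we have $\varphi(z-\tau u)\le e^u\varphi(z)$ and, by Mills' ratio, $\varphi(z)\le2R\bar\Phi(z)$. Convexity gives $e^{k\psi}\le1+e^{2k}\psi$. Hence, for $c_0$ small enough,
$$\int_{-\infty}^z\varphi(x)e^{k\psi((z-x)/\tau)}dx\le\Phi(z)+Ce^{2k}\tau\varphi(z)\le1-\tfrac12\bar\Phi(z).$$
Integrate over the position and value of the row maximum. Since $mp(1-p)^{m-1}\le1$ for $p\in[0,1]$,
$$\EE\big[e^{kH_i}1_{\{Z_i\in I\}}\big]\le e^{2k}\int_Im\varphi(z)\big(1-\tfrac12\bar\Phi(z)\big)^{m-1}dz\le4Re^{2k}\epsilon .$$
As $ne^{-k^2}\le1$, Markov's inequality yields
\begin{equation}\label{crowded}
\PP(Z_i\in I\text{ and }H_i>k\text{ for some }i)\le4Re^{2k}\epsilon .
\end{equation}

It remains to bound the probability of the event $E$ that $M(X)\in I$ and the first minimizing row $i$ has $H_i\le k$. Let $\bar X$ be an independent copy of $X$. The process $X(s)=X\cos s+\bar X\sin s$ is stationary. Given $X$, on $E$, the inequalities
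$$\bar X_{i,j}\le\frac{Z_i-X_{i,j}}{\tau}-1,\qquad 1\le j\le m,$$
hold simultaneously with probability $e^{-H_i}\ge e^{-k}$. Suppose they hold and $0\le s\le\tau/2$. Then $\tan s\le\tau$ and $Rs\le1/4$, so
$$M(X(s))\le Z_i\cos s-\sin s\le Z_i+\tfrac12Rs^2-\sin s\le Z_i-\tfrac12s .$$
In particular $M(X(s))\notin I$ for $2\epsilon\le s\le\tau/2$.

Put $T=\lfloor\tau/(4\epsilon)\rfloor$. Let $E_r$ be the event that $M(X(2r\epsilon))\in I$ and $M(X(2r'\epsilon))\notin I$ for all integers $r<r'\le r+T$. The events $E_0,\dots,E_T$ are disjoint and have equal probability. Therefore
$$e^{-k}\PP(E)\le\PP(E_0)\le\frac1{T+1}\le\frac{4\epsilon}{\tau}.$$
Together with \eqref{crowded}, this proves the lemma.
\end{proof}

The second lemma is the smoothing step of the coupling inequality.

\begin{lemma}[Chen, Chen and Wei \cite{CCW}]\label{smooth}
For $t\in\RR$ and $\tau>0$ there is a smooth function $h_t$ on $\RR^{n\times m}$ with $1_{\{M\le t\}}\le h_t\le1_{\{M\le t+3\tau\}}$. At every point, the absolute values of its partial derivatives of order $r\in\{2,3\}$ sum to at most $CL^{r-1}\tau^{-r}$.
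\end{lemma}

\begin{proof}
Let $F(x)=-\beta^{-1}\log\sum_i(\sum_je^{\beta x_{i,j}})^{-1}$ with $\beta=L/\tau$. By \cite[Lemma 2.2]{CCW} with $\delta=1$, we have $|F-M|\le\tau$. By the proof of \cite[Lemma 2.5]{CCW}, the absolute values of the partial derivatives of $F$ of orders $1,2,3$ sum to at most $1$, $4\beta$ and $24\beta^2$. Choose a smooth $\chi$ with $1_{(-\infty,t+\tau]}\le\chi\le1_{(-\infty,t+2\tau]}$ and $|\chi^{(r)}|\le C\tau^{-r}$ for $r\le3$. The chain rule shows that $h_t=\chi\circ F$ has the stated properties.
\end{proof}

We turn to the construction. Fix integers $J,q\ge1$ and set
$$w=10^{-18},\qquad d=q/w,\qquad D=(J+1)d,\qquad r_l=2\pi\,2^{-l}\quad(0\le l\le J).$$
Split $\{1,\dots,D\}$ into blocks $I_0,\dots,I_J$ of size $d$. Fix shifts $u\in\mathbb T^D$. For $b\in I_l$ and $\alpha\in\mathbb T$, put
$$\delta_b(\alpha)=\operatorname{dist}\Big(\frac{\alpha-u_b}{r_l},\mathbb Z\Big)\in[0,\tfrac12].$$
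This is well defined because $2\pi/r_l$ is an integer. It is the relative distance from $\alpha$ to a grid of mesh $r_l$.

Given $z\in\mathbb C^D$, call the index $b$ \emph{marked} if $\delta_b(\arg z_b)\le20w$ and $\frac1{10}\le|z_b|\le10$. Call $z$ \emph{regular} if, for every $0\le l\le J$,
\begin{equation}\label{regular}
\#\{b\in I_l: b\text{ is marked}\}\ge37q,\qquad \#\{b\in I_l:\delta_b(\arg z_b)\le22w\}\le48q .
\end{equation}

\begin{lemma}\label{typical}
If $z$ is standard Gaussian, then for every $u$ and each $l$, condition \eqref{regular} fails with probability at most $2e^{-q/12}$.

If $z$ is any random vector with i.i.d.\ coordinates and $\PP(\frac1{10}\le|z_b|\le10)\ge0.99$, then there is a choice of $u$ for which $\PP(z\text{ is not regular})\le2(J+1)e^{-q/12}$.
\end{lemma}

\begin{proof}
In the Gaussian case, $\arg z_b-u_b$ is uniform and independent of $|z_b|$, and
$$\PP\big(\tfrac1{10}\le|z_b|\le10\big)=e^{-1/200}-e^{-50}>0.99 .$$
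The two counts in \eqref{regular} are thus binomial. The first has mean at least $39.6q$ and the second has mean $44q$. By Chernoff's bounds, the two inequalities fail with probabilities at most $\exp(-2.6^2q/79.2)$ and $\exp(-16q/132)$. Both are at most $e^{-q/12}$.

In the general case, take $u$ uniform on $\mathbb T^D$ and independent of $z$. The same computation applies. Sum over $l$ and use Fubini's theorem to fix $u$.
\end{proof}

The rows of our matrix will be indexed by vectors of angles. For $a\in\mathbb T^D$ let
$$A_l=\{b\in I_l:\delta_b(a_b)\le21w\}.$$
Call $a$ \emph{admissible} if $q\le|A_l|\le48q$ for every $l$. To an admissible $a$ we attach a linear map $U_a$ of $\RR^{2D}$ in two steps.

First, for $b\in I_l$ choose a sign $s_b$ such that $(a_b-u_b)/r_l\equiv s_b\delta_b(a_b)\pmod 1$. Thus $s_b$ points away from the nearest grid point. Define $x,y\in\RR^D$ by
\begin{equation}\label{xy}
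z_be^{-\mathrm ia_b}=x_b+\mathrm is_by_b .
\end{equation}

Second, define nonnegative orthonormal vectors $f_0,\dots,f_J\in\RR^D$ by
$$f_0=\frac{1_{A_0}}{\sqrt{|A_0|}},\qquad
f_l=\sqrt{\frac{0.9}{|A_l|}}\,1_{A_l}+\sqrt{\frac{0.1}{d-|A_l|}}\,1_{I_l\setminus A_l}\quad(l\ge1).$$
For $l\ge1$ their entries satisfy
\begin{equation}\label{fbounds}
f_{l,b}\ge\frac1{4\sqrt d}\ \text{ on }I_l,\qquad f_{l,b}\le\frac1{\sqrt q}\ \text{ on }A_l,\qquad f_{l,b}\le\frac1{\sqrt d}\ \text{ on }I_l\setminus A_l .
\end{equation}
Let $\lambda=1/8$ and $\mu=\sqrt{1-\lambda^2}>0.99$. Put $\beta_l=-\langle y,f_l\rangle$. Starting from $\Gamma_0=\beta_0$, define successively
\begin{equation}\label{rotation}
\gamma_{l-1}=\mu\Gamma_{l-1}-\lambda\beta_l,\qquad \Gamma_l=\lambda\Gamma_{l-1}+\mu\beta_l\qquad(1\le l\le J),
\end{equation}
and let $\gamma_J=\Gamma_J$. Finally set
\begin{equation}\label{v}
t_l=\beta_l+\gamma_l,\qquad v=y+\sum_{l=0}^Jt_lf_l,\qquad U_az=-(x,v).
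\end{equation}
Roughly, $y\mapsto v$ is a reflection in each block, with consecutive blocks linked by a plane rotation.

\begin{lemma}\label{orth}
The map $U_a$ is orthogonal, $\|v\|_2=\|y\|_2$, and $\gamma_l=\langle v,f_l\rangle$. If $v\ge0$, then
\begin{equation}\label{chain}
0\le\mu\gamma_l\le\Gamma_l,\quad \beta_l\le\Gamma_l\quad(0\le l\le J),\qquad \Gamma_l\le8\Gamma_{l-1}\quad(1\le l\le J).
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto(x,y)$ is orthogonal. The map $y\mapsto v$ fixes the orthogonal complement of $f_0,\dots,f_J$ and sends $-\sum\beta_lf_l$ to $\sum\gamma_lf_l$. By \eqref{rotation}, $\beta\mapsto\gamma$ is a product of plane rotations. This proves the first sentence.

Inverting \eqref{rotation} gives
\begin{equation}\label{inverse}
\Gamma_{l-1}=\mu\gamma_{l-1}+\lambda\Gamma_l,\qquad \beta_l=\mu\Gamma_l-\lambda\gamma_{l-1}.
\end{equation}
If $v\ge0$, then every $\gamma_l$ is nonnegative. By downward induction from $\Gamma_J=\gamma_J$, so is every $\Gamma_l$. Now \eqref{chain} follows from \eqref{inverse}, $\Gamma_0=\beta_0$ and $\Gamma_J=\gamma_J$.
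\end{proof}

The next theorem says that no regular point lies deep inside any of the orthants $\{U_az\le0\}$. The idea is that a point of the orthant which moves too far in block $l$ loses many marked indices in $A_l$. It could regain them by reaching other grid points, but the bound already obtained in block $l-1$ prevents this.

\begin{theorem}\label{key}
Let $a$ be admissible, let $z$ be regular, and suppose that $U_az\le0$. Then
$$\max_j(U_az)_j\ge-2^{-J},\qquad\text{and}\qquad |\operatorname{Im}(z_be^{-\mathrm ia_b})|\le q\,2^{-J}\quad\text{for all }b\in I_J.$$
\end{theorem}

\begin{proof}
By assumption $x\ge0$ and $v\ge0$. Put $\kappa_l=3000\,w\sqrt q\,r_l$, so that $\kappa_{l-1}=2\kappa_l$. We prove by induction on $l$ that
\begin{equation}\label{claim}
\Gamma_l\le6\kappa_l .
\end{equation}
Fix $l$. If $l\ge1$, assume \eqref{claim} for $l-1$. Then \eqref{chain} gives $\Gamma_l\le96\kappa_l$, and hence
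\begin{equation}\label{apriori}
\max(\gamma_l,t_l)\le3\Gamma_l\le10^6\,w\sqrt q\,r_l\qquad(l\ge1).
\end{equation}
The main step is the inequality
\begin{equation}\label{block}
\beta_l\le\tfrac12\gamma_l+\tfrac32\kappa_l .
\end{equation}
If $t_l\le0$, then $\beta_l\le-\gamma_l\le0$ and \eqref{block} holds. So assume $t_l>0$.

Let $b\in I_l$ be marked. Since $x_b\ge0$, we can write $\arg z_b=a_b+s_b\theta_b$ with $|\theta_b|\le\pi/2$, and then $y_b=|z_b|\sin\theta_b$. Thus $y_b$ and $\theta_b$ have the same sign, and
\begin{equation}\label{ytheta}
|\theta_b|/20\le|y_b|\le10|\theta_b| .
\end{equation}
As $b$ is marked, $\delta_b(a_b)+\theta_b/r_l$ lies within $20w$ of an integer. For $b\notin A_l$ we have $21w<\delta_b(a_b)\le1/2$, and we distinguish whether this integer is $\le0$ or $\ge1$. For $b\in A_l$ we have $0\le\delta_b(a_b)\le21w$, and we distinguish whether it is $\le-1$ or $\ge0$. This gives
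\begin{align}
b\notin A_l:&\qquad \theta_b<-wr_l\quad\text{or}\quad\theta_b>r_l/4,\label{out}\\
b\in A_l:&\qquad \theta_b<-r_l/2\quad\text{or}\quad\theta_b\ge-41wr_l.\label{in}
\end{align}
We claim that
\begin{enumerate}
\item[(a)] at most $q$ marked indices lie in $I_l\setminus A_l$;
\item[(b)] every marked $b\in A_l$ satisfies $y_b\ge-410\,wr_l$.
\end{enumerate}

Suppose $l=0$. A marked $b\notin A_0$ would have $y_b=v_b\ge0$, so $0\le\theta_b\le\pi/2=r_0/4$. This contradicts \eqref{out}, and (a) follows. The first alternative in \eqref{in} is impossible because $r_0/2=\pi$. Thus (b) follows from \eqref{ytheta}.

Suppose $l\ge1$. On $I_l$ we have $y_b=v_b-t_lf_{l,b}\ge-t_lf_{l,b}$. For $b\notin A_l$, \eqref{fbounds} and \eqref{apriori} give
$$y_b\ge-10^6w\sqrt{q/d}\;r_l=-10^{-3}wr_l .$$
By \eqref{ytheta}, this excludes the first alternative in \eqref{out}. So every marked $b\notin A_l$ has $v_b\ge y_b>r_l/80$. Each such index contributes at least $r_l/(320\sqrt d)$ to the sum $\gamma_l=\sum_bv_bf_{l,b}$, whose terms are nonnegative. Their number is therefore at most
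$$320\sqrt d\,\gamma_l/r_l\le3.2\cdot10^8\,w\sqrt{qd}=0.32\,q ,$$
which proves (a). For $b\in A_l$, \eqref{fbounds} and \eqref{apriori} give $y_b\ge-10^6wr_l>-r_l/40$. By \eqref{ytheta}, this excludes the first alternative in \eqref{in}, and (b) follows.

Let $A'$ be the set of marked indices in $A_l$. By \eqref{regular} and (a), $|A'|\ge36q$. Using also the Cauchy--Schwarz inequality, we get
$$\sum_{b\in A'}f_{l,b}^2\ge0.9\cdot\frac{36}{48}>\frac23,\qquad \sum_{b\in A'}f_{l,b}\le\sqrt{48q}.$$
With (b), this yields
$$\gamma_l\ge\sum_{b\in A'}v_bf_{l,b}=\sum_{b\in A'}(y_b+t_lf_{l,b})f_{l,b}\ge\tfrac23t_l-410\,wr_l\sqrt{48q}\ge\tfrac23(\beta_l+\gamma_l)-\kappa_l .$$
Rearranging gives \eqref{block}.

From \eqref{block} and \eqref{chain} we obtain $\mu\beta_l\le\frac12\Gamma_l+\frac32\kappa_l$. For $l=0$ we have $\beta_0=\Gamma_0$, and \eqref{claim} follows from $\mu>0.99$. For $l\ge1$, \eqref{rotation} and the induction hypothesis give
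$$\Gamma_l\le\tfrac18\cdot12\kappa_l+\tfrac12\Gamma_l+\tfrac32\kappa_l ,$$
which is \eqref{claim}. The induction is complete.

In particular $\gamma_J\le6\kappa_J$. Since $\sum_bf_{J,b}\ge\sqrt{0.9|A_J|}\ge\sqrt q/2$,
$$\min_{b\in I_J}v_b\le12\kappa_J/\sqrt q=36000\,wr_J\le2^{-J}.$$
This is the first assertion. Next, \eqref{inverse}, \eqref{chain} and \eqref{claim} give $|\beta_J|\le6\kappa_J$, so $|t_J|\le12\kappa_J$. For $b\in I_J$, \eqref{fbounds} gives $0\le v_b\le4\sqrt d\,\gamma_J$. Hence
$$|y_b|\le v_b+|t_J|\le36\sqrt d\,\kappa_J=108000\sqrt w\,q\,r_J\le q\,2^{-J}.$$
By \eqref{xy}, this is the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $q=12(K+2)$, $u=0$, $m=2D$ and $\omega=w2^{-J}D^{-2}$. Let $\Theta\subset\mathbb T$ consist of $\lceil2\pi/\omega\rceil$ equally spaced points. Let $U_1,\dots,U_n$ be the matrices $U_a$ with $a\in\Theta^D$ admissible. Since $K\le J$, we have $m\le CKJ$ and $\log n\le D\log|\Theta|\le CKJ^2$.

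Let $G$ be the event that $g\in\mathbb C^D$ is regular and $|g_b|\le d$ for all $b$. By Lemma \ref{typical}, the conditions on a given block fail with probability at most
$$2e^{-q/12}+de^{-d^2/2}\le3e^{-q/12}\le\tfrac12e^{-K}.$$
The blocks are independent and $J+1\le2J$, so
$$\PP(G)\ge(1-\tfrac12e^{-K})^{2J}\ge(1-e^{-K})^J .$$

Suppose that $G$ occurs. Each row either has a positive entry or satisfies the hypothesis of Theorem \ref{key}. Therefore $M(X)\ge-2^{-J}$.

For the other direction, choose $a\in\Theta^D$ with each $a_b$ within $\omega$ of $\arg g_b$. Since $\omega\le wr_J$, we have $|\delta_b(a_b)-\delta_b(\arg g_b)|\le w$. So $A_l$ lies between the two sets counted in \eqref{regular}, and $a$ is admissible. For this $a$ we have $x\ge0$ and
$$\|v\|_2=\|y\|_2\le\omega\|g\|_2\le\omega d\sqrt D\le2^{-J}.$$
Thus all entries of the row $U_ag$ are at most $2^{-J}$, and $M(X)\le2^{-J}$.
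\end{proof}

\begin{proof}[Proof of Theorem \ref{density}]
(i) Apply Theorem \ref{main} with $K=2$ and $J=\lfloor c_1\sqrt{\log n}\rfloor$, where $c_1>0$ is small enough that there are at most $n$ rows. Repeat a row until there are exactly $n$. Then
$$\|p_X\|_\infty\ge2^{J-1}(1-e^{-2})^J\ge\tfrac12(1.7)^J .$$

(ii) Since $M(X)$ always equals an entry of $X$, it has a density $p_X\le nm\varphi$. This is at most $1$ outside $[-R,R]$ for $R=\sqrt{2L}$. Inside this interval, apply Lemma \ref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comparison}]
(i) Take $J=\lceil3\log_2(1/\Delta)\rceil$ and $K=\lceil\log(10/\eta)\rceil$. For small $\Delta$ we have $K\le J\le5\log(1/\Delta)$. The matrix $X$ of Theorem \ref{main} has the stated size, and
$$\PP(|M(X)|\le2^{-J})\ge\exp(-2Je^{-K})\ge\Delta^\eta .$$
Let $W\sim N(0,I_m)$ be independent of $X$, and put
$$X'_{i,j}=\sqrt{1-\Delta/2}\;X_{i,j}+\sqrt{\Delta/2}\;W_j .$$
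Then $X'$ has standard rows and $B_3\le\Delta$. The average $\bar W$ of the $W_j$ is independent of $(W_j-\bar W)_j$. Hence $M(X')$ is the sum of $\sqrt{\Delta/2}\,\bar W$ and an independent variable, and its density is at most $\sqrt{m/\Delta}$. Since $m\le CJ^2$, for small $\Delta$ we get
$$\PP(|M(X')|\le2^{-J})\le2\Delta^3\sqrt{m/\Delta}\le\Delta^2\le\Delta^\eta/2 .$$
The probabilities of an interval differ by at most twice the Kolmogorov distance, so (i) follows.

(ii) For any random matrix $Y$ and any $\tau>0$, Lemma \ref{smooth} gives
\begin{equation}\label{smoothing}
\dK(M(Y),M(X))\le3\tau\|p_X\|_\infty+\sup_t|\EE h_t(Y)-\EE h_t(X)| .
\end{equation}
For $Y=X'$, Gaussian interpolation bounds the last term by $CLB_3\tau^{-2}$. Optimizing in $\tau$ gives $C(\|p_X\|_\infty^2LB_3)^{1/3}$. Now apply Theorem \ref{density}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
(i) Take $J=\lceil3\log_2N\rceil$, $q=\lceil24\log J\rceil$ and $m=2D$. Let $\varepsilon^{(1)},\dots,\varepsilon^{(N)}$ be independent and uniform on $\{-1,1\}^m$, and regard $z=N^{-1/2}\sum_k\varepsilon^{(k)}$ as a vector in $\mathbb C^D$. Its coordinates are i.i.d. By the central limit theorem in the plane, $\PP(\frac1{10}\le|z_b|\le10)\ge0.99$ for large $N$. Let $g$ be standard Gaussian in $\mathbb C^D$. By Lemma \ref{typical}, we can fix $u$ so that each of $z$ and $g$ fails to be regular with probability at most $2(J+1)e^{-q/12}\le4/J$.

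Let $\Theta$ be the set of possible values of $\arg z_b$, so that $|\Theta|\le(N+1)^2$. Let $U_1,\dots,U_n$ be the matrices $U_a$ with $a\in\Theta^D$ admissible, and put $\xi^{(k)}_{i,j}=(U_i\varepsilon^{(k)})_j$. The rows have identity covariance, and the entries are bounded by $\sqrt m$. Also $m\le CqJ$ and $\log n\le2D\log(N+1)$, which gives the stated sizes. The rows of $S_N$ are $U_iz$, and we may take the rows of $X$ to be $U_ig$.

If $z$ is regular, then $a=(\arg z_b)_b$ is admissible. For this $a$ we have $x\ge0$ and $v=y=0$. Hence
$$\PP(M(S_N)\le0)\ge1-4/J .$$
Now fix $b\in I_J$. If $g$ is regular and $M(X)\le0$, then Theorem \ref{key} gives $|\operatorname{Im}(g_be^{-\mathrm i\alpha})|\le q2^{-J}$ for some $\alpha\in\Theta$. For each fixed $\alpha$, this imaginary part is standard normal. Therefore
$$\PP(M(X)\le0)\le4/J+(N+1)^2q\,2^{-J}\le C/\log N .$$
The last two displays prove (i).

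(ii) The matrix $X$ has standard rows. Following Lindeberg, replace the $\xi^{(k)}$ one at a time by independent copies of $X$, and expand $h_t$ to third order. The first two moments agree, so Lemma \ref{smooth} gives
$$|\EE h_t(S_N)-\EE h_t(X)|\le\frac{CL^2}{\tau^3\sqrt N}\Big(B_2+\EE\max_{i,j}|X_{i,j}|^3\Big)\le\frac{CL^{7/2}B_2}{\tau^3\sqrt N}.$$
Here we used $B_2\ge1$ and $\EE\max_{i,j}|X_{i,j}|^3\le CL^{3/2}$. Inserting this in \eqref{smoothing} and optimizing in $\tau$ gives $C(\|p_X\|_\infty^3L^{7/2}B_2N^{-1/2})^{1/4}$. Theorem \ref{density}(ii) completes the proof.
\end{proof}

\section{discussion}

For matrices with standard rows and $m\le n$, the largest possible density of the min-max is $\exp(\Theta(\sqrt{\log n}))$. A factor of this form is both necessary and sufficient in a Kolmogorov comparison that is polynomial in $B_3$. We have not optimized the constants in the exponent, nor the powers of $B_3$ and $N$ in the upper bounds. Our examples concentrate at zero and give no lower bound at levels away from zero.

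One gap remains. The construction puts a fixed positive probability in an interval of length $h$ when $\log n$ is of order $\log^2(1/h)\log\log(1/h)$. For $m\le n$, Theorem \ref{density}(ii) shows only that $\log n$ must be at least of order $\log^2(1/h)$. The extra factor arises because all $J+1$ blocks must satisfy \eqref{regular} at once, and it reappears as $\log\log N$ in Theorem \ref{clt}(i). We do not know whether it is necessary.

\end{document}
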